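# Causal Proportional Hazards Estimation When the Treatment Received Is Not Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable (IV) estimators of the complier hazard ratio use each subject's treatment status, which is often unrecorded or unreliable. We show that identification does not require it. Assume a valid binary instrument, and a proportional hazards model with independent censoring for compliers alone. If some covariate affects the complier hazard, then the instrument, the covariates and the censored survival time identify the complier hazard ratio, however short the follow-up. If the treatment has an effect, they also identify the compliance rate. When treatment is ascertained for $m$ of $n$ subjects, $0\le m\le n$, the minimax rate for the log hazard ratio is $n^{-1/6}(1+m)^{-1/3}$. This holds under boundedness conditions, censoring unrelated to compliance, and known assignment and censoring distributions. We construct an estimator that attains this rate and, even with $m=0$, is root-$n$ asymptotically normal at every fixed nonzero effect. With unlimited follow-up, identification extends to an unknown finite-mean frailty that is independent of the covariates among compliers, provided that the log frailty has a nonvanishing characteristic function and compliers form a majority in some covariate stratum.

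*Keywords:* Complier hazard ratio; Identification; Intention to treat; Minimax rate; Unrecorded treatment.

## 1 Introduction

The benefit of taking a treatment is harder to learn than the benefit of being offered it. Subjects decide whether to comply for reasons related to their prognosis, so an as-treated comparison is confounded. An intention-to-treat (ITT) comparison is unconfounded but diluted. IV methods remove the dilution by using records of who was actually treated (Angrist et al., 1996).

Such records are often the weakest part of a study. Kianian et al. (2019) analyze the Prostate, Lung, Colorectal and Ovarian (PLCO) screening trial under the assumption that nobody assigned to usual care was screened. Surveys suggest that nearly half of that arm underwent endoscopy (Schoen et al., 2012). In other studies adherence is self-reported, checked in a small subsample, or available only from a separate source. It is natural to expect that without treatment records, a large effect in a few compliers cannot be told from a small effect in many.

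Several IV methods are available for hazard ratios. Loeys and Goetghebeur (2003), Cuzick et al. (2007) and Yu et al. (2015) estimate the effect among compliers. Kianian et al. (2019) do so while modelling no other compliance class, by inserting the weights of Abadie (2003) into the partial likelihood score. Crommen et al. (2025) allow dependent censoring. Wang et al. (2023) and Tedesco et al. (2025) target population hazard ratios. All of these estimators use individual treatment status. Abbring and van den Berg (2005) discuss identification in duration experiments with noncompliance more broadly.

Outside survival analysis, a mismeasured treatment yields bounds on complier effects (Ura, 2018; Jiang and Ding, 2020). It yields point identification under further restrictions on the errors (DiTraglia and García-Jimeno, 2019). Two-sample IV methods take the first stage from another data set (Angrist and Krueger, 1992). Each of these approaches needs some measurement of treatment.

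In this paper we show that in the model of Kianian et al. (2019), with one prognostic covariate, the ITT data alone identify the complier hazard ratio. To our knowledge this is the first such result. We then determine what treatment records are worth. With $m$ records among $n$ subjects, and under the regularity conditions of Section 2.7, the optimal error at log hazard ratio $\beta$ has order

$$
\rho_{n,m}(\beta)=\frac1{\sqrt n}+\min\left\{\frac{|\beta|}{\sqrt{1+m}},\ \frac1{\beta^2\sqrt n}\right\}.\tag{1}
$$

At any fixed $\beta$ this is of order $n^{-1/2}$. Its worst case has order $n^{-1/6}(1+m)^{-1/3}$, which runs from $n^{-1/6}$ with no records to $n^{-1/2}$ with complete records.

The closest precedent for the identification argument is the theory of mixed proportional hazards models (Elbers and Ridder, 1982; Ridder, 1990), from which we borrow a scaling argument near time zero. In our setting neither arm follows such a model. Only the difference between the arms is structured, and it is multiplied by an unknown function of the covariates. Rates of order $n^{-1/6}$ also arise in models with singular information and in finite mixtures (Rotnitzky et al., 2000; Heinrich and Kahn, 2018).

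Section 2 presents the model, the identification results, the estimator and its large sample theory. Section 3 discusses limitations. All proofs are in the appendices.

## 2 Intention-to-Treat Estimation for Causal Proportional Hazards Models

### 2.1 Potential Outcomes Framework

Let $V$ be a binary instrument and $X\in\mathbb R^k$ a covariate vector. Let $D_0,D_1\in\{0,1\}$ be the potential treatments, $T_0,T_1$ the potential survival times, and $C$ the censoring time. Compliers have $D_1>D_0$, and never-takers have $D_1=D_0=0$. Write

$$
\psi(x)=P(V=1\mid X=x),\qquad p(x)=P(D_1>D_0\mid X=x),\qquad \bar p=E\,p(X).
$$

Fix a follow-up time $\tau>0$.

**Assumptions (A1)–(A5).**

- (A1) *Independence:* $(T_0,T_1,D_0,D_1,C)\perp V\mid X$.
- (A2) *Exclusion:* the treatment received is $D=D_V$ and the survival time is $T=T_D$.
- (A3) *First stage:* $0<\psi(X)<1$ and $p(X)>0$ almost surely.
- (A4) *Monotonicity:* $D_1\ge D_0$ almost surely.
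- (A5) *Censoring:* among compliers, $C\perp(T_0,T_1)\mid X$, $C>0$ and $P(C\ge\tau\mid X)>0$.

With $W=\min(T,C)$ and $\delta=I(T\le C)$, the ITT record is $O=(W,\delta,V,X)$. It does not contain $D$.

Assumption (A5) permits informative censoring of noncompliers. For estimation and for the negative results we use a stronger version.

- (A5′) $C\perp(T_0,T_1,D_0,D_1,V)\mid X$ and $0<C\le\tau$. The function $G(t\mid x)=P(C\ge t\mid X=x)$ is positive at $t=\tau$.

The negative results also require never-takers. Let $T^\tau$ equal $T$ if $T\le\tau$ and $\infty$ otherwise. For a constant $b>0$, the condition is

- (N) $P(D_1=D_0=0,\ T^\tau\in\cdot\mid X)\ \ge\ b\,P(T_0^\tau\in\cdot\mid D_1>D_0,X)$.

### 2.2 Model Formulation

Following Kianian et al. (2019), we model compliers only. Among compliers with $X=x$, the hazard of $T_d$ on $[0,\tau]$ is

$$
h_0(t)\,e^{\beta d}\,r(x),\qquad r(x)=e^{\gamma^Tx}.\tag{2}
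$$

The baseline $h_0$ is positive and integrable but otherwise unspecified. Let $H_0(t)=\int_0^th_0$.

A noncomplier has the same survival time under either assignment. The ITT risk difference is therefore

$$
\Delta(t,x):=P(T\le t\mid V=1,x)-P(T\le t\mid V=0,x)=p(x)\left\{e^{-H_0(t)r(x)}-e^{-e^\beta H_0(t)r(x)}\right\}.
$$

Set $\epsilon=\tanh(\beta/2)$, $q=\epsilon^2$ and $\lambda(t)=\tfrac12(1+e^\beta)H_0(t)$. The two complier cumulative hazards are then $(1\pm\epsilon)\lambda(t)r(x)$, and

$$
\Delta(t,x)=2\epsilon\,p(x)\,g_q\{\lambda(t)r(x)\},\qquad g_q(u)=e^{-u}\,\frac{\sinh(\sqrt q\,u)}{\sqrt q}.\tag{3}
$$

Here $g_0(u)=ue^{-u}$, and $g_q(u)$ is an entire function of $(q,u)$.

### 2.3 Identification

For a single $x$, the unknown baseline can absorb the shape of $\Delta(\cdot,x)$. Consider instead two covariate values with $r(x_1)\ne r(x_2)$. As $t$ increases, the point $(\Delta(t,x_1),\Delta(t,x_2))$ moves along a loop in the plane, and the baseline determines only its speed. We show that any arc of the loop determines the hazard ratio and both compliance rates.

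**Theorem 1 (Identification).** *Assume (A1)–(A5) and model (2), where $r$ may be any unknown positive function.*

*(a) If $r(X)$ is not almost surely constant, the law of $O$ determines $\beta$. If also $\beta\neq0$, it determines $p(x)$ and $H_0(t)r(x)$ for almost every $x$ and all $t\le\tau$.*

*(b) If $r(X)$ is constant, $\beta\ne0$, and (A5′) and (N) hold, then every value in some open interval around $\beta$ is compatible with the law of $O$.*

Part (a) uses no treatment record, so it applies under any form of treatment misclassification, including misclassification that depends on the outcome. If $\beta\neq0$ and treatment is recorded in the arm $V=1$, it also identifies unrecorded contamination of the other arm, because $P(D=1\mid V=0,x)=P(D=1\mid V=1,x)-p(x)$. Part (b) shows that the prognostic covariate cannot be dispensed with.

### 2.4 Estimation

Assume (A5′), and let $O_1,\dots,O_n$ be independent copies of $O$. Define

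$$
w=\frac{V-\psi(X)}{\psi(X)\{1-\psi(X)\}},\qquad Y(t)=-\,\frac{w\,I(W\ge t)}{G(t\mid X)}.
$$

Then $E\{Y(t)\mid X\}=\Delta(t,X)$. Let $\hat w_i$ and $\hat Y_i$ be the versions based on estimators $\hat\psi$ and $\hat G$.

We remove $p(x)$ by comparing two time points, as is done for multiplicative effects in panel data (Chamberlain, 1992). Put $t_0=\tau/2$, $\lambda_0=\lambda(t_0)$, $\theta=(q,\gamma,\lambda_0)$ and

$$
R(x;\theta,l)=g_q(le^{\gamma^Tx})\big/g_q(\lambda_0e^{\gamma^Tx}).
$$

By (3),

$$
E\{Y(t)-Y(t_0)R(X;\theta,\lambda(t))\mid X\}=0 .
$$

This restriction involves neither $p(x)$ nor the survival of noncompliers. We measure departures from it by an integrated conditional moment criterion (Bierens, 1982). Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=e^{-|x-x'|^2}$, with norm $\|\cdot\|$. For a candidate $\tilde\theta$, define

$$
\Psi_n(t;\tilde\theta,l)=\frac1n\sum_{i=1}^n\{\hat Y_i(t)-\hat Y_i(t_0)R(X_i;\tilde\theta,l)\}K(X_i,\cdot),
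$$

$$
M_n(\tilde\theta)=\int_{t_0}^\tau\min_{l\in\mathcal L}\|\Psi_n(t;\tilde\theta,l)\|^2\,dt,\qquad
A_n(\tilde\theta)=\frac1n\sum_{i=1}^n\frac{\hat Y_i(t_0)}{g_{\tilde q}(\tilde\lambda_0e^{\tilde\gamma^TX_i})}.
$$

At the true $\theta$, the statistic $A_n$ estimates $2\epsilon\bar p$. With $b$ the constant of Section 2.7, the search sets are

$$
\mathcal L=[b\tau/8,\ \tau e^{1/b}/b],\qquad \Theta=[0,\tanh^2(1/b)]\times[-2/b,2/b]^k\times\mathcal L .
$$

### 2.5 The Computational Algorithm

Suppose that $D_1^{\rm obs},\dots,D_m^{\rm obs}$, the treatments received by the first $m$ subjects, are also available, where $0\le m\le n$.

1. Find a global minimizer $\hat\theta=(\hat q,\hat\gamma,\hat\lambda_0)$ of $M_n$ over $\Theta$, and set $\hat A=A_n(\hat\theta)$.
2. Let $\hat p$ be $m^{-1}\sum_{i\le m}\hat w_iD_i^{\rm obs}$, truncated to $[b,1]$. If $m=0$, set $\hat p=1$.
3. If $|\hat A|>\{(1+m)/n\}^{1/6}$, set $\hat\epsilon=\operatorname{sgn}(\hat A)\sqrt{\hat q}$. Otherwise set $\hat\epsilon=\hat A/(2\hat p)$.
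4. Truncate $\hat\epsilon$ to $[-\tanh(1/b),\tanh(1/b)]$ and return $\hat\beta=2\operatorname{artanh}\hat\epsilon$.

Step 3 reads a large effect from the shape of the ITT curves and a small effect from their height. The squared norm in Step 1 is a quadratic form in the matrix $\{K(X_i,X_j)\}$, and the inner minimization is one-dimensional. The criterion need not be convex. Step 2 uses no outcomes, so the $m$ records of $(D,V,X)$ may instead come from a separate sample of the same population.

### 2.6 Generalization to Unobserved Frailty

Identification does not depend on compliers with the same covariates having the same risk. Replace (2) by the subject-specific hazard

$$
U\,h_0(t)\,e^{\beta d}\,r(x),\qquad t>0.\tag{4}
$$

Here $H_0$ is finite with $H_0(\infty)=\infty$. Among compliers, the frailty $U>0$ is independent of $X$ and has an unknown distribution with finite mean. Noncompliers remain unrestricted.

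**Theorem 2 (Identification under frailty).** *Assume model (4), assume (A1)–(A5) for every $\tau$, and suppose that $r(X)$ is not almost surely constant.*

*(a) The law of $O$ determines $\beta p(x)$ for almost every $x$. Together with $\bar p$, it therefore determines $\beta$.*

*(b) Suppose that $\beta\ne0$ and that the true frailty satisfies $EU^{i\omega}\neq0$ for all real $\omega$. Then every structure satisfying these model assumptions with the same law of $O$ has effect $\beta/j$ and compliance rate $jp(x)$, for some integer $j\geq1$. In particular, the law of $O$ determines $\beta$ if $P\{p(X)>1/2\}>0$.*

*(c) This last conclusion can fail when $p(X)=1/2$.*

The condition on $EU^{i\omega}$ holds for degenerate, gamma and log-normal frailties. It is not imposed on the competing structure.

### 2.7 Large Sample Results

We return to model (2). For $b\in(0,1/2)$, let $\mathcal P(b)$ be the class of laws satisfying (A1)–(A4), (A5′), (2) and the following conditions.

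(C1) $|X|\le1/b$, the eigenvalues of $\operatorname{Var}(X)$ are at least $b$, $b\le|\gamma|\le1/b$, and $|\beta|\le1/b$.

(C2) $b\le h_0(t)\le1/b$ on $[0,\tau]$.

(C3) $p(x)\ge b$, $b\le\psi(x)\le1-b$ and $G(\tau\mid x)\ge b$.

The covariates may be discrete or continuous. No smoothness is required of $p(x)$ or of the noncomplier distributions. We use two conditions on the nuisance estimators.

(C4) $\sup_x|\hat\psi(x)-\psi(x)|+\sup_{t\le\tau,\,x}|\hat G(t\mid x)-G(t\mid x)|=O_P(n^{-1/2})$.

(C5) For every bounded measurable vector function $f$, the following sum has a centered normal limit:

$$
n^{-1/2}\sum_{i=1}^n\int_{t_0}^\tau f(t,X_i)\{\hat Y_i(t)-\hat Y_i(t_0)R(X_i;\theta,\lambda(t))\}\,dt .
$$

Both conditions hold when $\psi$ and $G$ are known. They are intended to accommodate regular estimators, such as a logistic fit for $\psi$ and a Kaplan–Meier estimate of $G$.

**Theorem 3 (Rate of convergence).** *We have $\hat\beta-\beta=O_P\{\rho_{n,m}(\beta)\}$, uniformly over $0\le m\le n$ and over any subclass of $\mathcal P(b)$ on which (C4) holds uniformly. If $\bar p$ is known, taking $\hat\epsilon=\hat A/(2\bar p)$ in Step 3 gives the uniform rate $n^{-1/2}$.*

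The next theorem shows that (1) cannot be improved at any law satisfying (N). This remains so when the investigator first sees all the ITT records and then chooses, one at a time, the $m$ subjects whose treatment is ascertained.

**Theorem 4 (Optimality).** *There is $c=c(b,\tau)>0$ with the following property. Let $P\in\mathcal P(b)$ satisfy (N), and let $0\le m\le n$. Then some $\tilde P\in\mathcal P(b/2)$, with the same $\psi$, $G$ and law of $X$, satisfies*

$$
|\beta(\tilde P)-\beta(P)|\ge2c\,\rho_{n,m}\{\beta(P)\},
$$

*while for every ascertainment rule the two laws of the data are within total variation distance $1/2$. Hence every estimator $\check\beta$ satisfies*

$$
\max_{Q\in\{P,\tilde P\}}Q\big[\,|\check\beta-\beta(Q)|\ge c\,\rho_{n,m}\{\beta(P)\}\big]\ge1/4 .
$$

*For all sufficiently small $b$, with $\psi$ and $G$ known, the minimax rate in probability over $\mathcal P(b)$ is $n^{-1/6}(1+m)^{-1/3}$.*

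By comparison, the weighted partial likelihood applied to the $m$ complete records converges at rate $m^{-1/2}$. The minimax rate is smaller by a factor of order $(m/n)^{1/6}$.

**Theorem 5 (Asymptotic normality).** *Fix $P\in\mathcal P(b)$ with $\beta\ne0$, and assume (C4) and (C5). If $m=o(n)$, and in particular if $m=0$, then $n^{1/2}(\hat\beta-\beta)\to_dN(0,\sigma^2)$, with $\sigma^2$ given in (11) of Appendix C.*

### 2.8 Interval Estimation

The variance in Theorem 5 contains the factor $\epsilon^{-4}$, so we do not recommend a Wald interval near the null. A uniformly valid set is obtained by inversion. Let $\mathcal C_z$ consist of all $\tilde\beta\in[-1/b,1/b]$ with the following property. Writing $\tilde\epsilon=\tanh(\tilde\beta/2)$, there exist $\tilde p\in[b,1]$ and $\tilde\theta\in\Theta$ with $\tilde q=\tilde\epsilon^2$ such that

$$
M_n(\tilde\theta)\le \frac{z^2}n,\qquad |A_n(\tilde\theta)-2\tilde\epsilon\tilde p|\le \frac z{\sqrt n},\qquad|\tilde p-\hat p|\le\frac z{\sqrt{1+m}}.
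$$

**Corollary 1.** *In the setting of Theorem 3, for each $\alpha>0$ there is a constant $z$ such that $\mathcal C_z$ has uniform asymptotic coverage at least $1-\alpha$. Its diameter is $O_P\{\rho_{n,m}(\beta)\}$ uniformly.*

## 3 Concluding Remarks

A proportional hazards model for compliers carries more information than weighting methods use. With a prognostic covariate, it separates the size of an effect from the number of subjects who experience it. Under the conditions of Section 2.7, treatment records improve the rate of estimation only for effects near zero. For that purpose an estimate of the overall compliance rate is as good as records linked to outcomes.

The results have limits. The identifying information comes from the proportional hazards form, so misspecification of that form can bias $\hat\beta$, and reliable treatment records should be used when they exist. The theorems concern rates, and the constants may be large. We expect them to be very large when the covariates are weakly prognostic or events are rare, because the observed arc is then nearly straight. Colorectal cancer death in the PLCO trial is such a rare event, and we do not claim useful precision there. We have not studied finite-sample performance or semiparametric efficiency. Theorem 2 concerns identification only.

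## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *J. Econometrics* 113, 231–263.

Abbring, J. H. and van den Berg, G. J. (2005). Social experiments and instrumental variables with duration outcomes. IFAU Working Paper 2005:11.

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *J. Amer. Statist. Assoc.* 91, 444–455.

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *J. Amer. Statist. Assoc.* 87, 328–336.

Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20, 105–134.

Chamberlain, G. (1992). Comment: sequential moment restrictions in panel data. *J. Bus. Econom. Statist.* 10, 20–26.

Crommen, G., Beyhum, J. and Van Keilegom, I. (2025). Estimation of the complier causal hazard ratio under dependent censoring. arXiv:2504.02096.

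Cuzick, J., Sasieni, P., Myles, J. and Tyrer, J. (2007). Estimating the effect of treatment in a proportional hazards model in the presence of non-compliance and contamination. *J. R. Stat. Soc. B* 69, 565–588.

DiTraglia, F. J. and García-Jimeno, C. (2019). Identifying the effect of a mis-classified, binary, endogenous regressor. *J. Econometrics* 209, 376–390.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econom. Stud.* 49, 403–409.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.

Jiang, Z. and Ding, P. (2020). Measurement errors in the binary instrumental variable model. *Biometrika* 107, 238–245.

Kianian, B., Kim, J. I., Fine, J. P. and Peng, L. (2019). Causal proportional hazards estimation with a binary instrumental variable. arXiv:1901.11050.

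Loeys, T. and Goetghebeur, E. (2003). A causal proportional hazards estimator for the effect of treatment actually received in a randomized trial with all-or-nothing compliance. *Biometrics* 59, 100–105.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Rev. Econom. Stud.* 57, 167–181.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

Schoen, R. E. et al. (2012). Colorectal-cancer incidence and mortality with screening flexible sigmoidoscopy. *N. Engl. J. Med.* 366, 2345–2357.

Tedesco, L., Beyhum, J. and Van Keilegom, I. (2025). Instrumental variable estimation of the proportional hazards model by presmoothing. *Electron. J. Stat.* 19, 656–717.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quant. Econ.* 9, 1335–1370.

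Wang, L., Tchetgen Tchetgen, E., Martinussen, T. and Vansteelandt, S. (2023). Instrumental variable estimation of the causal hazard ratio. *Biometrics* 79, 539–550.

Yu, W., Chen, K., Sobel, M. E. and Ying, Z. (2015). Semiparametric transformation models for causal inference in time-to-event studies with all-or-nothing compliance. *J. R. Stat. Soc. B* 77, 397–415.

## Appendix A. Rigidity of the ITT Curve

For $q\in[0,1)$, define $\mu_q(u)=ug_q'(u)/g_q(u)$ and $s_q(u)=\partial_q\log g_q(u)$. Both extend analytically to the real line. Near zero,

$$
g_q(u)=u-u^2+\left(\tfrac12+\tfrac q6\right)u^3+O(u^4),\qquad \mu_q(u)=1-u+O(u^2),\qquad s_q(u)=\tfrac16u^2+O(u^4).\tag{5}
$$

We have $\mu_q(u)=\sqrt q\,u\coth(\sqrt q\,u)-u$. For $y>0$, the inequality $(y\coth y)'<1$ is equivalent to $1-e^{-2y}<2y$. Hence $\mu_q'\le-(1-\sqrt q)$ on $[0,\infty)$. It follows that $\mu_q$ has exactly one positive zero $u_q$. The function $g_q$ increases from $0$ to a nondegenerate maximum $g_q^*$ at $u_q$, and then decreases to $0$.

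For $r>0$, put $Q_{q,r}(u)=g_q(ru)/g_q(u)$. This function is analytic at zero, with $Q_{q,r}(0)=r$ and $Q_{q,r}'(0)=-r(r-1)$. If $r>1$, then

$$
(\log Q_{q,r})'(u)=\{\mu_q(ru)-\mu_q(u)\}/u\le-(1-\sqrt q)(r-1).
$$

So $Q_{q,r}$ is a decreasing analytic diffeomorphism of $(0,\infty)$ onto $(0,r)$. If $r<1$, the identity $Q_{q,r}(u)=1/Q_{q,1/r}(ru)$ shows that it is an increasing analytic diffeomorphism onto $(r,\infty)$.

**Lemma 1.** *Let $q,\tilde q\in[0,1)$, $r>1$ and $\tilde r,c_1,c_2>0$. Suppose that for every $u$ in an uncountable set $E\subset(0,\infty)$ there is $v(u)>0$ with*

$$
g_q(u)=c_1g_{\tilde q}\{v(u)\},\qquad g_q(ru)=c_2g_{\tilde q}\{\tilde rv(u)\}.\tag{6}
$$

*Then $\tilde q=q$, $\tilde r=r$, $c_1=c_2=1$ and $v(u)=u$.*

*Proof.* Write $Q=Q_{q,r}$, $\tilde Q=Q_{\tilde q,\tilde r}$ and $c=c_2/c_1$. Then $Q(u)=c\tilde Q\{v(u)\}$ on $E$. Since $Q$ is injective, $\tilde r\ne1$.

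Let $J\supset E$ be the open interval of those $u>0$ for which $Q(u)/c\in\tilde Q((0,\infty))$. On $J$, the analytic function $\phi=\tilde Q^{-1}(Q/c)$ extends $v$. The uncountable set $E$ has an accumulation point in $J$. By the identity theorem, (6) holds throughout $J$ with $\phi$ in place of $v$.

Suppose that $J$ has an endpoint $u_0\in(0,\infty)$. Then $Q(u_0)/c=\tilde r$, so $\phi(u)\to0$ as $u\to u_0$. Equation (6) would give $g_q(u_0)=0$, which is false. Thus $J=(0,\infty)$.

The range of $\tilde Q$ therefore contains $(0,r/c)$. This forces $\tilde r>1$, and $\phi$ is increasing with $\phi(\infty)=\infty$. Letting $u\downarrow0$ in (6) gives $\phi(0+)=0$, and hence $r=c\tilde r$.

Since $\phi$ maps onto $(0,\infty)$, maximizing both equations in (6) gives $g_q^*=c_1g^*_{\tilde q}=c_2g^*_{\tilde q}$. Hence $c=1$ and $\tilde r=r$. Now $Q$ and $\tilde Q$ have the same value and the same nonzero derivative at zero. So $\phi$ is analytic at zero, with $\phi'(0)=1$.

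Compare the first equation of (6) at $ru$ with the second at $u$. This gives $g_{\tilde q}\{\phi(ru)\}=g_{\tilde q}\{r\phi(u)\}$. As $g_{\tilde q}$ is injective near zero, $\phi(ru)=r\phi(u)$ for small $u$. All nonlinear Taylor coefficients of $\phi$ therefore vanish, and $\phi(u)=u$ everywhere. Finally, $g_q=c_1g_{\tilde q}$ and (5) give $c_1=1$ and $\tilde q=q$. ∎

The next lemma is the infinitesimal version of Lemma 1.

**Lemma 2.** *Let $q\in[0,1)$, $r>1$ and $\alpha_1,\alpha_2,\dot q,a\in\mathbb R$. Suppose that for uncountably many $u>0$ there is $y\in\mathbb R$, depending on $u$, with*

$$
\alpha_1+\dot qs_q(u)+y\mu_q(u)=0,\qquad\alpha_2+\dot qs_q(ru)+(y+a)\mu_q(ru)=0.
$$

*Then $\alpha_1=\alpha_2=\dot q=a=0$.*

*Proof.* Eliminating $y$ gives

$$
\mu_q(ru)\{\alpha_1+\dot qs_q(u)\}-\mu_q(u)\{\alpha_2+\dot qs_q(ru)\}=a\,\mu_q(u)\mu_q(ru).
$$

By analyticity this holds for all real $u$. The choices $u=u_q$ and $u=u_q/r$ give $\alpha_1=-\dot qs_q(u_q)=\alpha_2$. Now expand at zero using (5). The constant term gives $a=0$. The linear term then gives $(1-r)\alpha_1=0$. The quadratic term then gives $(1-r^2)\dot q=0$. ∎

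## Appendix B. Proofs of Theorems 1 and 2

*Recovering $\Delta$.* Let $G_c(t\mid x)=P(C\ge t\mid D_1>D_0,x)$. By (A1), (A2) and (A4), noncompliers contribute equally to the law of $(W,\delta)$ given $X$ in the two arms. By (A5), for $0<t\le\tau$,

$$
P(W\ge t\mid V=0,x)-P(W\ge t\mid V=1,x)=\Delta(t,x)\,G_c(t\mid x),
$$

$$
P(W\in dt,\delta=0\mid V=0,x)-P(W\in dt,\delta=0\mid V=1,x)=\Delta(t,x)\,P(C\in dt\mid D_1>D_0,x).
$$

Under either (2) or (4), $\Delta(t,x)$ has the sign of $\beta$ for every $t>0$. So the first line determines whether $\beta$ is negative, zero or positive. If $\beta\neq0$, dividing the second line by the first gives the hazard measure of $C$ among compliers. Because $C>0$, this determines $G_c$, and hence $\Delta$. It remains to treat $\beta\neq0$ with $\Delta$ known. Tildes denote a second structure with the same law of $O$.

*Proof of Theorem 1(a).* By (3) and continuity in $t$, there is a set $S$ of probability one on which

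$$
g_q\{\lambda(t)r(x)\}=c(x)\,g_{\tilde q}\{\tilde\lambda(t)\tilde r(x)\}\quad(0<t\le\tau),\qquad c(x)=\frac{\tilde\epsilon\,\tilde p(x)}{\epsilon\,p(x)}>0.
$$

Every point of $S$ belongs to a pair $x_1,x_2\in S$ with $r(x_1)<r(x_2)$. Apply Lemma 1 with $u=\lambda(t)r(x_1)$, $v=\tilde\lambda(t)\tilde r(x_1)$, and the ratios $r(x_2)/r(x_1)$ and $\tilde r(x_2)/\tilde r(x_1)$. It gives $\tilde q=q$. It also gives $c=1$ and $\tilde\lambda\tilde r=\lambda r$ at both points. Since $\epsilon$ and $\tilde\epsilon$ have the same sign, they are equal, and the claims follow. ∎

*Proof of Theorem 1(b).* Absorb the constant $r$ into $h_0$. Define

$$
\chi_q(u)=\operatorname{sgn}(u-u_q)\{1-g_q(u)/g_q^*\}^{1/2}.
$$

The only critical point of $g_q$ on $[0,\infty)$ is its nondegenerate maximum. Hence $\chi_q$ is a diffeomorphism of $[0,\infty)$ onto $[-1,1)$, jointly smooth in $(q,u)$.

For $\tilde\beta$ near $\beta$, put $\phi=\chi_{\tilde q}^{-1}\circ\chi_q$, and define new compliers by

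$$
\tilde\lambda=\phi\circ\lambda,\qquad \tilde p(x)=p(x)\,\epsilon g_q^*/(\tilde\epsilon g^*_{\tilde q}).
$$

By (3), $\Delta$ is unchanged. As $\tilde\beta\to\beta$, the map $\phi$ tends to the identity in $C^1[0,\lambda(\tau)]$. So the new complier sub-distribution of $T_0^\tau$ given $X$ has a density with respect to the old one that tends uniformly to one.

Add the old sub-distribution minus the new one to that of the never-takers. By (N), the result is nonnegative when $\tilde\beta$ is close to $\beta$. The law of $T^\tau$ given $X$ is now unchanged in the arm $V=0$. Because $\Delta$ is unchanged, it is also unchanged in the arm $V=1$. Keeping the law of $(X,V,C)$ fixed and using (A5′), we obtain the same law of $O$. ∎

*Proof of Theorem 2.* Here $\Delta(t,x)=p(x)g\{H_0(t)r(x)\}$, where $g(u)=E(e^{-uU}-e^{-ue^\beta U})$. The function $g$ is bounded, analytic on $(0,\infty)$ and continuously differentiable on $[0,\infty)$. It satisfies $g(0)=0$ and $g'(0)=(e^\beta-1)EU\neq0$. The same holds for $\tilde g$.

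Since $\sup_t|\Delta(t,x)|=p(x)\sup|g|=\tilde p(x)\sup|\tilde g|$, we have $\tilde p=cp$ for a constant $c>0$. Hence $g\{H_0(t)r(x)\}=c\,\tilde g\{\tilde H_0(t)\tilde r(x)\}$.

Choose $x_1,x_2$ with $r_*=r(x_2)/r(x_1)>1$. Dividing the two identities and letting $t\downarrow0$ shows that $\tilde r(x_2)/\tilde r(x_1)=r_*$. Define $\phi$ by $\phi\{H_0(t)r(x_1)\}=\tilde H_0(t)\tilde r(x_1)$. Then

$$
g(u)=c\,\tilde g\{\phi(u)\},\qquad g(r_*u)=c\,\tilde g\{r_*\phi(u)\}.
$$

The first identity shows that $\phi(u)/u$ tends to some $a\in(0,\infty)$ as $u\downarrow0$. Since $\tilde g$ is injective near zero, $\phi(r_*u)=r_*\phi(u)$ for small $u$. For such $u$ it follows that $\phi(u)=\lim_jr_*^j\phi(r_*^{-j}u)=au$. By analyticity, $g(u)=c\,\tilde g(au)$ for all $u>0$.

Both sides are Laplace transforms of finite signed measures on $(0,\infty)$, so these measures coincide. Integrating $y^{i\omega}$ against them gives

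$$
(1-e^{i\omega\beta})\,EU^{i\omega}=c\,(1-e^{i\omega\tilde\beta})\,E(a\tilde U)^{i\omega},\qquad\omega\in\mathbb R.
$$

Divide by $\omega$ and let $\omega\to0$. This gives $\beta=c\tilde\beta$, so $\beta p=\tilde\beta\tilde p$, which proves (a).

At $\omega=2\pi/\tilde\beta$ the right side vanishes. Under the hypothesis of (b), it follows that $c=\beta/\tilde\beta$ is a positive integer. Since $cp(X)\le1$ almost surely, $P\{p(X)>1/2\}>0$ forces $c=1$. This proves (b).

For (c), let censoring be independent of all other variables. Let half the population be compliers with $U=1$, and let the other half be never-takers with hazard $h_0(t)e^{\beta/2}r(x)$. The hazard multipliers are $1$ and $e^{\beta/2}$ in arm $0$, and $e^{\beta/2}$ and $e^\beta$ in arm $1$, each with probability $1/2$. The same law arises under full compliance with effect $\beta/2$ and frailty uniform on $\{1,e^{\beta/2}\}$. ∎

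## Appendix C. Proofs of Theorems 3–5

In this appendix $c$ and $B$ denote positive constants that depend only on $(b,\tau,k)$ and may change from line to line. Let $\mathcal I=[t_0,\tau]$.

### C.1 A stability inequality

Let $\nu(dx)=p(x)P_X(dx)$. The population version of $\Psi_n$, with the true $\psi$ and $G$, is $\Psi=2\epsilon\Phi$, where

$$
\Phi(t;\tilde\theta,l)=\int g_q\{\lambda_0r(x)\}\,\{R(x;\theta,\lambda(t))-R(x;\tilde\theta,l)\}\,K(x,\cdot)\,\nu(dx).
$$

The function $\Phi$ depends on the truth only through $\xi=(q,\gamma,\lambda,\nu)$. Under (C1)–(C3), $\xi$ lies in the set $\Xi$ defined by the following conditions:

- $0\le q\le\tanh^2\{1/(2b)\}$ and $b\le|\gamma|\le1/b$;
- $\lambda(0)=0$, and the difference quotients of $\lambda$ lie in $[b/2,(1+e^{1/b})/(2b)]$;
- $\nu$ is a measure on $\{|x|\le1/b\}$ of mass at most one, and $\int(a+v^Tx)^2d\nu\ge b^2$ for all $a\in\mathbb R$ and all unit vectors $v$.

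With uniform convergence for $\lambda$ and weak convergence for $\nu$, the set $\Xi$ is compact. Inner products between values of $\Phi$ or of its derivatives are double integrals of continuous functions. Hence $\Phi$ and its derivatives in $(\tilde\theta,l)$ are jointly norm-continuous in $(\xi,t,\tilde\theta,l)$. Let $J_t=\partial_{\tilde\theta}\Phi$ and $L_t=\partial_l\Phi$, both evaluated at $(\theta,\lambda(t))$.

**Lemma 3.** *The following hold for every $\xi\in\Xi$.*

*(i) If $\Phi(t;\tilde\theta,l(t))=0$ for uncountably many $t\in\mathcal I$, then $\tilde\theta=\theta$. Moreover, $\Phi(t;\theta,l)=0$ only when $l=\lambda(t)$.*

*(ii) $L_t\ne0$ for all $t\in\mathcal I$. If $J_t\dot\theta$ is a multiple of $L_t$ for uncountably many $t\in\mathcal I$, then $\dot\theta=0$.*

*(iii) $\int_{\mathcal I}\min_{l\in\mathcal L}\|\Phi(t;\tilde\theta,l)\|^2dt\ge c|\tilde\theta-\theta|^2$ for all $\tilde\theta\in\Theta$.*

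*Proof.* Let $S$ be the support of $\nu$. The Gaussian kernel has a positive Fourier transform. So for continuous $f$, the integral $\int f(x)K(x,\cdot)\,\nu(dx)$ vanishes only if $f=0$ on $S$.

Call $x_1,x_2\in S$ *separated* if $r(x_1)\ne r(x_2)$. The set $S$ lies in no hyperplane and $\gamma\neq0$, so separated pairs exist. Two points that are not separated are both separated from a third. Therefore, if $v^Tx_1=v^Tx_2$ for all separated pairs, then $v^Tx$ is constant on $S$, and $v=0$.

(i) The hypothesis gives $g_q\{\lambda(t)r(x)\}=c(x)g_{\tilde q}\{l(t)\tilde r(x)\}$ on $S$, where $c(x)=g_q\{\lambda_0r(x)\}/g_{\tilde q}\{\tilde\lambda_0\tilde r(x)\}$. Apply Lemma 1 to each separated pair. It gives $\tilde q=q$, $c(x)=1$ and $(\tilde\gamma-\gamma)^T(x_2-x_1)=0$. Hence $\tilde\gamma=\gamma$.

Because $Q_{q,r}$ is injective for $r\neq1$, the values of $g_q\{lr(x)\}$ at a separated pair determine $l$. This gives both $\tilde\lambda_0=\lambda_0$ and the second assertion.

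(ii) If $L_t=0$, then $\mu_q\{\lambda(t)r(x)\}=0$ at both points of a separated pair. This is impossible, since $\mu_q$ has only one positive zero.

Next suppose that $J_t\dot\theta+L_t\dot l=0$, where $\dot\theta=(\dot q,\dot\gamma,\dot\lambda_0)$. Differentiating $\log R$ gives, for $x\in S$,

$$
\alpha(x)+\dot q\,s_q\{\lambda(t)r(x)\}+\{\dot\gamma^Tx+\dot l/\lambda(t)\}\,\mu_q\{\lambda(t)r(x)\}=0,
$$

where

$$
\alpha(x)=-\dot q\,s_q\{\lambda_0r(x)\}-(\dot\gamma^Tx+\dot\lambda_0/\lambda_0)\,\mu_q\{\lambda_0r(x)\}
$$

does not depend on $t$. Apply Lemma 2 to each separated pair. It gives $\dot q=0$, $\alpha=0$ and $\dot\gamma^T(x_2-x_1)=0$. Hence $\dot\gamma=0$. Then $\dot\lambda_0\,\mu_q\{\lambda_0r(x)\}=0$ at both points of a separated pair, so $\dot\lambda_0=0$.

(iii) Suppose that no constant works for all of $\Xi$. Then there are $\xi_j\in\Xi$ and $\tilde\theta_j\in\Theta$, with $d_j=|\tilde\theta_j-\theta_j|>0$, for which the integral is $o(d_j^2)$. Let $l_j(t)$ attain the inner minimum. Pass to a subsequence along which

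$$
\xi_j\to\xi,\qquad\tilde\theta_j\to\tilde\theta,\qquad(\tilde\theta_j-\theta_j)/d_j\to\dot\theta,
$$

and $\|\Phi_j(t;\tilde\theta_j,l_j(t))\|/d_j\to0$ for almost every $t$. Note that $|\dot\theta|=1$.

For such $t$, every limit point $l$ of $l_j(t)$ satisfies $\Phi(t;\tilde\theta,l)=0$. By (i), $\tilde\theta=\theta$ and $l_j(t)\to\lambda(t)$. Since $\Phi_j(t;\theta_j,\lambda_j(t))=0$, integrating the derivative along a segment gives

$$
\frac{\Phi_j(t;\tilde\theta_j,l_j(t))}{d_j}=J_t\dot\theta+o(1)+\{L_t+o(1)\}\frac{l_j(t)-\lambda_j(t)}{d_j}.
$$

The left side tends to zero and $L_t\ne0$, so the last quotient is bounded. Thus $J_t\dot\theta$ is a multiple of $L_t$ for almost every $t$. This contradicts (ii). ∎

### C.2 Proofs of Theorem 3 and Corollary 1

Let $A(\tilde\theta)$ be the population version of $A_n(\tilde\theta)$. By (3), $A(\theta)=2\epsilon\bar p$, and $A$ is Lipschitz with constant $B|\epsilon|$. With $\nabla$ the gradient in $(\tilde\theta,l)$, define

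$$
N_n(t)=\sup_{\Theta\times\mathcal L}\{\|\Psi_n-\Psi\|+\|\nabla(\Psi_n-\Psi)\|\},\qquad \eta_n=\Big(\int_{\mathcal I}N_n^4\,dt\Big)^{1/4}+\sup_\Theta|A_n-A|.
$$

We first show that $\eta_n=O_P(n^{-1/2})$ uniformly. By (C3) and (C4), replacing $\hat Y_i$ by $Y_i$ changes $\eta_n$ by $O_P(n^{-1/2})$. After this replacement, each derivative of $\Psi_n-\Psi$ is an average of bounded, centered, independent elements of $\mathcal H$. Its norm therefore has fourth moment at most $Bn^{-2}$.

For a smooth Hilbert-valued function $f$ on a box, the fundamental theorem of calculus in each coordinate gives $\sup\|f\|\le B\sum_\alpha\int\|\partial^\alpha f\|$. The sum is over multi-indices with entries in $\{0,1\}$. Hence $EN_n(t)^4\le Bn^{-2}$ for every $t$. The same argument applies to $A_n-A$, and the claim follows.

Now let $\eta\ge\eta_n$. Suppose that $\tilde\theta\in\Theta$ and $\tilde A\in\mathbb R$ satisfy $M_n(\tilde\theta)^{1/2}\le\eta$ and $|\tilde A-A_n(\tilde\theta)|\le\eta$. Since $\min_l\|\Psi\|\le\min_l\|\Psi_n\|+N_n(t)$, Lemma 3(iii) gives the first inequality below. The Lipschitz bound on $A$ then gives the second:

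$$
|\epsilon|\,|\tilde\theta-\theta|\le B\eta,\qquad|\tilde A-2\epsilon\bar p|\le B\eta.\tag{7}
$$

It follows that, for every $\tilde p\in[b,1]$,

$$
|\tilde A/(2\tilde p)-\epsilon|\le B(\eta+|\epsilon|\,|\tilde p-\bar p|).\tag{8}
$$

For $\epsilon\ne0$ we also have

$$
|\operatorname{sgn}(\tilde A)\sqrt{\tilde q}-\epsilon|\le B\eta/\epsilon^2.\tag{9}
$$

To see this, suppose first that $\tilde A$ has the sign of $\epsilon$. The left side is then at most $|\tilde q-q|/|\epsilon|$, and (7) applies. Otherwise (7) gives $2b|\epsilon|\le B\eta$. Then $\eta/\epsilon^2$ is bounded below, while the left side is at most $2$.

We have $M_n(\hat\theta)\le M_n(\theta)\le B\eta_n^2$. So (7)–(9) hold for $(\hat\theta,\hat A)$ with $\eta=B\eta_n$. Since $E(wD)=\bar p$, Chebyshev's inequality and (C4) give $\hat p-\bar p=O_P\{(1+m)^{-1/2}\}$ uniformly.

Put $\zeta=\{(1+m)/n\}^{1/6}$, so that $\zeta\ge n^{-1/6}$ and $n^{-1/2}=\zeta^3(1+m)^{-1/2}$. By (7), $|\hat A-2\epsilon\bar p|\le\zeta/2$ with probability tending uniformly to one. On this event there are two cases.

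- If $|\hat A|>\zeta$, then $|\epsilon|\ge\zeta/4$. Hence $n^{-1/2}\epsilon^{-2}\le64|\epsilon|(1+m)^{-1/2}$, and (9) gives the required bound.
- If $|\hat A|\le\zeta$, then $|\epsilon|\le\zeta/b$. Hence $|\epsilon|(1+m)^{-1/2}\le b^{-3}n^{-1/2}\epsilon^{-2}$, and (8) gives the required bound.

Truncation does not increase the error. The function $\operatorname{artanh}$ is Lipschitz on the truncation interval, and $|\epsilon|$ is comparable to $|\beta|$. This proves the first assertion of Theorem 3. The second follows from (8) with $\tilde p=\bar p$.

For Corollary 1, note that $\{nM_n(\theta)\}^{1/2}$, $n^{1/2}|A_n(\theta)-2\epsilon\bar p|$ and $(1+m)^{1/2}|\hat p-\bar p|$ are uniformly tight. This gives coverage for large $z$. For any member of $\mathcal C_z$, apply both (8) and (9) with $\tilde A=2\tilde\epsilon\tilde p$ and $\eta=\eta_n+zn^{-1/2}$. Both left sides equal $|\tilde\epsilon-\epsilon|$, which gives the bound on the diameter. ∎

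### C.3 Proof of Theorem 4

The constants in this proof do not depend on $k$. Fix $x$ and put $u(t)=\lambda(t)r(x)$, which is at most $B$ on $[0,\tau]$. For $|a|<1$, let $F_a$ be the law of $T^\tau$ when the cumulative hazard is $(1+a)u(t)$. Treated compliers have law $F_\epsilon$ and untreated compliers have law $F_{-\epsilon}$.

Split the density of $F_a$ with respect to $F_0$ into its even and odd parts in $a$:

$$
f_a=(1+a)^{I(T\le\tau)}e^{-a\,u(T\wedge\tau)}=f^+(a^2)+a\,f^-(a^2).
$$

The functions $f^\pm$ are power series in $a^2$. They and their first derivatives are bounded by $B$ on $[0,1]$, uniformly in $T$ and $x$. Also $f^+(0)=1$, $\int f^+(a^2)\,dF_0=1$ and $f_{\pm\epsilon}\ge c$.

*First alternative.* Suppose that $|\epsilon|\le\epsilon_0$, a small constant, and let $z>0$ be small. Keep $\lambda$, $\gamma$ and the law of $(X,V,C)$, and set

$$
\tilde\epsilon=(1+z)\epsilon,\qquad\tilde p(x)=p(x)/(1+z).
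$$

Keep all existing noncompliers. Add never-takers whose sub-density with respect to $F_0$ is

$$
p\,f^+(\epsilon^2)-\tilde p\,f^+(\tilde\epsilon^2)=\tilde p\,z\,\{1+O(\epsilon^2)\}.
$$

This is nonnegative when $\epsilon_0$ is small, and its total mass is $p-\tilde p$. The new baseline hazard is $h_0(1-\tilde\epsilon)/(1-\epsilon)$. For small $z$ we have thus defined a law $\tilde P\in\mathcal P(b/2)$.

In each arm the even parts cancel. Since $\tilde p\tilde\epsilon=p\epsilon$, the law of $T^\tau$ changes by a signed measure with $F_0$-density

$$
\pm p\epsilon\{f^-(\tilde\epsilon^2)-f^-(\epsilon^2)\}=O(z|\epsilon|^3).
$$

Under $P$, the law of $T^\tau$ in each arm dominates $cF_0$. So the likelihood ratio of $(X,V,T^\tau,C)$ is uniformly within $Bz|\epsilon|^3$ of one. The same bound holds for $O$, which is a function of these variables.

Now include $D$. The cell $(V,D)=(0,1)$ is unchanged. In each of the other three cells, the sub-density of $T^\tau$ changes by $O(z)$. Under $P$, each of these three sub-distributions dominates $cF_0$. This is due to the compliers when $D=V$, and to (N) when $(V,D)=(1,0)$. Hence the likelihood ratio of $(O,D)$ is within $Bz$ of one, and so is the conditional likelihood ratio of $D$ given $O$.

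Given all the ITT records, the treatments received are independent. A Kullback–Leibler divergence is at most the corresponding chi-squared divergence. By the chain rule, for every sequential ascertainment rule, the divergence of the data under $\tilde P$ from the data under $P$ is at most

$$
B\,(nz^2\epsilon^6+mz^2).\tag{10}
$$

Take $z=c_0\min\{(1+m)^{-1/2},n^{-1/2}|\epsilon|^{-3}\}$, with $c_0$ small. Then (10) is at most $1/2$. By Pinsker's inequality, so is the total variation distance. The separation is $|\tilde\beta-\beta|\ge2z|\epsilon|$, which is at least a constant times the second term of (1).

*Second alternative.* Replace $\beta$ by $\beta+c_0n^{-1/2}$, and keep $h_0$ and everything else. The likelihood ratio of $(O,D)$ is within $Bc_0n^{-1/2}$ of one. For small $c_0$, the total variation distance is at most $1/2$ even if all treatments are observed.

If $|\epsilon|\le\epsilon_0$, use the alternative with the larger separation. If $|\epsilon|>\epsilon_0$, then $\rho_{n,m}(\beta)\le Bn^{-1/2}$, and the second alternative suffices. The bound for estimators now follows from Le Cam's two-point argument.

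For the minimax statement, note that $\sup_\beta\rho_{n,m}(\beta)$ has order $n^{-1/6}(1+m)^{-1/3}$ and is attained at $\beta=\zeta\le2^{1/6}$. Theorem 3 gives the upper bound. For the lower bound, take $\beta=\zeta$, $X$ uniform on $\{0,1\}^k$, $\gamma=(1,\dots,1)^T$, $h_0=1$, $\psi=p=1/2$ and $C=\tau$. Let all noncompliers be never-takers with the same survival as untreated compliers. For small $b$, this law lies in $\mathcal P(2b)$ and satisfies (N) with constant $2b$. Both it and its alternative therefore lie in $\mathcal P(b)$. ∎

### C.4 Proof of Theorem 5

Here constants may depend on $P$. Since $\beta\ne0$, the point $\theta$ is interior to $\Theta$, and (7) gives $\hat\theta-\theta=O_P(n^{-1/2})$.

Let $\Pi_t$ be the orthogonal projection of $\mathcal H$ onto the complement of $L_t$. Put $J_t^\perp=\Pi_tJ_t$, a vector of $k+2$ functions. Let $\Gamma$ be the integral over $\mathcal I$ of their Gram matrix. By Lemma 3(ii), $\Gamma$ is positive definite.

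The quotient $\Phi(t;\theta,l)/\{l-\lambda(t)\}$ extends continuously to the compact set $\mathcal I\times\mathcal L$. By Lemma 3(i) and (ii), it never vanishes. Hence $\|\Psi(t;\theta,l)\|\ge c|l-\lambda(t)|$.

Put $Z_n(t)=\sqrt n\,\Psi_n(t;\theta,\lambda(t))$ and $\bar N_n(t)=1+\sqrt nN_n(t)$. Write $\tilde\theta=\theta+h/\sqrt n$ and $l=\lambda(t)+y/\sqrt n$, with $h$ in a fixed bounded set. Compare the inner minimizer with $y=0$, and use the lower bound on $\|\Psi\|$ just obtained. This shows that the minimizer satisfies $|y|\le B\bar N_n(t)$. On this range of $y$, Taylor's theorem gives

$$
\big\|\sqrt n\,\Psi_n(t;\tilde\theta,l)-Z_n(t)-2\epsilon(J_th+L_ty)\big\|\le Bn^{-1/2}\bar N_n(t)^2 .
$$

The minimizer over $y\in\mathbb R$ of $\|Z_n(t)+2\epsilon(J_th+L_ty)\|$ also satisfies $|y|\le B\bar N_n(t)$. If it corresponds to a point of $\mathcal L$, we obtain

$$
\Big|\sqrt n\min_{l\in\mathcal L}\|\Psi_n(t;\tilde\theta,l)\|-\|\Pi_tZ_n(t)+2\epsilon J_t^\perp h\|\Big|\le Bn^{-1/2}\bar N_n(t)^2 .
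$$

If it does not, then $\bar N_n(t)\ge c\sqrt n$, because $\lambda(\mathcal I)$ lies in the interior of $\mathcal L$. The same bound then holds, since both terms on the left are at most $B\bar N_n(t)$.

We have $\int_{\mathcal I}\bar N_n^4\,dt=O_P(1)$. Therefore, uniformly over bounded sets of $h$,

$$
nM_n(\theta+h/\sqrt n)=\int_{\mathcal I}\|\Pi_tZ_n(t)+2\epsilon J_t^\perp h\|^2dt+o_P(1).
$$

The integral is a quadratic in $h$ with fixed Hessian $8\epsilon^2\Gamma$ and a minimizer that is $O_P(1)$. Since $\sqrt n(\hat\theta-\theta)$ is also $O_P(1)$, the two differ by $o_P(1)$. Thus

$$
\sqrt n(\hat\theta-\theta)=-(2\epsilon\Gamma)^{-1}\int_{\mathcal I}\langle J_t^\perp,Z_n(t)\rangle\,dt+o_P(1).
$$

By the reproducing property, the last integral is the sum in (C5) with $f(t,x)=J_t^\perp(x)$. It therefore converges in law to some $N(0,\Sigma)$. When $\psi$ and $G$ are known,

$$
\Sigma=\operatorname{Var}\left[\int_{\mathcal I}J_t^\perp(X)\{Y(t)-Y(t_0)R(X;\theta,\lambda(t))\}\,dt\right].
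$$

Finally, $m=o(n)$ gives $\zeta\to0$, while $\hat A\to2\epsilon\bar p\ne0$ in probability. So with probability tending to one, $\hat\beta=2\operatorname{sgn}(\beta)\operatorname{artanh}\sqrt{\hat q}$. The delta method, with $d\beta/dq=1/\{\epsilon(1-\epsilon^2)\}$, gives the stated limit with

$$
\sigma^2=\frac{(\Gamma^{-1}\Sigma\,\Gamma^{-1})_{11}}{4\epsilon^4(1-\epsilon^2)^2}.\tag{11}
$$

∎
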